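# The List Size for Clustering Amidst Sparse Noise: A Threshold at Center Proximity Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many partitions of an $n$-point metric space are needed to capture all $k$-clusterings of its subsets that have $(\alpha,\eta)$-center proximity and smallest cluster size $t$? Kushagra, Samadi and Ben-David proved a lower bound of $2^{k/2}$ for $\alpha\le 2+\sqrt3$ and $\eta\le1$. We show that, for fixed $\alpha>1$ and $\eta>0$, lists of size $f(k)\,n^{O(1)}$ always exist if and only if $\alpha>3$ and $\eta\ge1$. In that range a randomized algorithm finds a list of size $2^{O(k)}(n/t)\log n$ in time $2^{O(k)}\mathrm{poly}(n)$. For $\eta\ge1$, fixed $k\ge 2$ and worst-case $t$, the exponent of $n$ in the list size is $k-1$ when $1+\sqrt2<\alpha<3$. It is $k/2+O(1)$ when $\alpha=3$, and it is $1$ when $\alpha>3$.

---

A data set with background noise can have many meaningful clusterings, because different subsets can play the role of the noise. Kushagra, Samadi and Ben-David [10] proposed to output one structure that accounts for all of them. In their model, each clustered point is $\alpha$ times closer to its own center than to the other centers. The noise may be arbitrarily large, but it must be sparse in every ball of $\eta$ times the cluster radius.

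For a given size $t$ of the smallest cluster, they showed that one tree captures all such clusterings when $\alpha\ge2+\sqrt7$ and $\eta\ge1$. For $\alpha\le2+\sqrt3$ and $\eta\le1$ they ruled out trees, and also lists of fewer than $2^{k/2}$ partitions.

That list bound leaves a wide range of possibilities. A list of size $2^{O(k)}$ is useful when $k$ is small, whereas trying all choices of centers gives a list of size $n^k$. We determine when this exhaustive search can be avoided. For fixed $k\ge2$, $\alpha$ and $\eta\ge1$, and for worst-case $t$, the bounds are as follows.

| Center proximity | Lower bound | Upper bound |
|---|---|---|
| $1<\alpha<3$ | $\Omega(n^{k-1})$ | $O(n^{k-1}\log n)$ if $\alpha>1+\sqrt2$, and $n^k$ always |
| $\alpha=3$ | $\Omega(n^{\lfloor k/2\rfloor})$ | $n^{k/2+1}(\log n)^{O(k)}$ |
| $\alpha>3$ | $\Omega(n)$ | $O(n\log n)$ |

In the last row the dependence on $k$ is $2^{\Theta(k)}$. So the lower bound of [10] can be raised to $n^{\Omega(k)}$ for $\alpha\le3$. For $3<\alpha\le2+\sqrt3$ and $\eta=1$ it cannot. There a capturing tree may fail to exist, but a capturing list can be found in polynomial time for up to $O(\log n)$ clusters.

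The first two lower bounds use $t=\Theta(n)$. For that value of $t$, even $k$ and $\alpha>1+\sqrt2$, the three exponents are exactly $k-1$, $k/2$ and $0$. We leave open the exact exponent for $\alpha\le1+\sqrt2$, the additive constant in the exponent at $\alpha=3$, and the logarithmic factors.

## 1 Related Work

Lists and trees as outputs of a clustering algorithm were introduced by Balcan, Blum and Vempala [3], who also used sampling to build lists. Daniely, Linial and Saks [7] used sampling to enumerate clusterings with large clusters under a condition on average distances.

Center proximity is due to Awasthi, Blum and Sheffet [2]. For noiseless inputs whose centers need not be data points, they gave an algorithm for $\alpha\ge2+\sqrt3$ and proved that $k$-median is NP-hard for $\alpha<3$. Their reduction uses the distances $1$ and $3$ in a bipartite graph. We use the same kind of metric, although our lower bounds are unconditional. Balcan and Liang [4] showed that clusters are cut out by balls when $\alpha\ge1+\sqrt2$. Angelidakis, Makarychev and Makarychev [1] showed that, for $\alpha\ge2$ and centers in the data, clusters are subtrees of a minimum spanning tree. Lemma 7 adapts their argument.

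Apart from [10], the closest work is that of Deshpande, Louis and Singh [8]. For every $\alpha>1$ they obtain lists of size $2^{\mathrm{poly}(k/(\omega(\alpha-1)))}$, also when some points violate center proximity. They require Euclidean data, centers that are cluster means, and clusters of size at least $\omega n/k$. Our algorithm works in any metric and needs no balance assumption. Our lower bounds show that their guarantee has no analogue for general metrics and data-point centers when $\alpha\le3$, even with clusters of equal size.

### 1.1 Outline

Section 2 fixes the model. Section 3 reduces the problem to noise-free samples. Section 4 gives the upper and lower bounds for center proximity. Section 5 applies the lower-bound method to center separation. The longer proofs are in the appendix.

## 2 Notation and definitions

Let $(X,d)$ be a finite metric space, in which points may coincide. Throughout, $k\ge2$, $\alpha>1$ and $\eta>0$. We write $B(c,\rho)$ for the closed ball of radius $\rho$ about $c\in X$. Requiring sparsity also for balls centered in a larger ambient space would not affect our upper bounds.

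A $k$-clustering $\mathcal C_S=\{S_1,\dots,S_k\}$ is a partition of some $S\subseteq X$ into nonempty sets. The points of $X\setminus S$ are its *noise*. As in [10], we use the proper setting, so the centers $s_1,\dots,s_k$ belong to $X$. For $x\in S_i$ put $p(x)=d(x,s_i)$. Let $r(\mathcal C_S)=\max_{x\in S}p(x)$ and $m(\mathcal C_S)=\min_i|S_i|$.

**Definition 1** (Center proximity [2, 10]). *A clustering $\mathcal C_S$ has $\alpha$-center proximity if it has centers such that $\alpha p(x)<d(x,s_j)$ whenever $x\in S_i$ and $j\ne i$. It has $(\alpha,\eta)$-center proximity if, in addition, every ball of radius at most $\eta\, r(\mathcal C_S)$ contains fewer than $m(\mathcal C_S)/2$ noise points.*

**Definition 2** (Capturing [10]). *A partition of $X$ respects $\mathcal C_S$ if the nonempty intersections of its parts with $S$ are exactly $S_1,\dots,S_k$. A list of partitions captures $\mathcal C_S$ if one of its members respects $\mathcal C_S$.*

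**Definition 3** (List size). *Given $\alpha,\eta,k,t$, call a $k$-clustering nice if it has $(\alpha,\eta)$-center proximity and $m(\mathcal C_S)=t$. Let $L_{\alpha,\eta}(n,k,t)$ be the least $L$ such that every $X$ with at most $n$ points has a list of at most $L$ partitions capturing all its nice clusterings. Put $L_{\alpha,\eta}(n,k)=\max_t L_{\alpha,\eta}(n,k,t)$.*

Our lower bounds allow partitions with any number of parts. Our upper bounds use at most $k$ parts. The following inequalities are standard (see [2, 4]).

**Lemma 4.** *Let $\mathcal C_S$ have $\alpha$-center proximity. Let $x\in S_i$, $y\in S_j$, $i\ne j$ and $D=d(s_i,s_j)$.*

- *(a) $p(x)<D/(\alpha-1)$ and $d(y,s_i)>\alpha D/(\alpha+1)$.*
- *(b) $d(x,y)>(\alpha-1)\max\{p(x),p(y)\}$.*
- *(c) If $\alpha\ge3$, then $\operatorname{diam}(S_i)<2d(x,y)$.*

*Proof.* Part (a) follows from $\alpha p(x)<p(x)+D$ and $D\le d(y,s_i)+p(y)<(1+1/\alpha)d(y,s_i)$. For (b), assume by symmetry that $p(x)\ge p(y)$, and use $\alpha p(x)<d(x,y)+p(y)$. For (c), parts (a) and (b) give $\operatorname{diam}(S_i)<D\le p(x)+d(x,y)+p(y)<2d(x,y)$. ∎

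## 3 Clean samples under sparse noise

**Definition 5** (Clean sample). *A set $R$ is a clean sample of $\mathcal C_S$ if $R\subseteq S$ and $R$ meets every cluster.*

Almost all of $X$ may be noise, so uniform sampling need not produce clean samples. Instead we sample according to weights computed by a linear program. For $\rho\ge0$, let $\mathrm{opt}(\rho)$ be the minimum of $\sum_x w(x)$ over all $w:X\to[0,1]$ satisfying
$$\sum_{x\in B(c,\rho)}(1-w(x))\le t/2\qquad\text{for every }c\in X.$$

> **Algorithm 1: Sampling**
>
> **Input:** $(X,d)$ with $|X|=n$, and $k,t$.
> **Output:** A family of subsets of $X$.
>
> For $j=1,\dots,\lfloor n/(kt)\rfloor$:
> 1. Let $\rho_j$ be the largest distance in $X$, including $0$, with $\mathrm{opt}(\rho_j)\le(j+1)kt$. Skip $j$ if there is none. Let $w_j$ attain $\mathrm{opt}(\rho_j)$.
> 2. Output $\lceil15^k(k+3)\ln n\rceil$ independent samples. Each contains every point $x$ independently with probability $w_j(x)/(2t)$.

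**Theorem 6.** *Let $\eta\ge1$. Alg. 1 outputs at most $3\cdot15^k(n/t)\ln n$ sets. With probability at least $1-1/n$, the following holds for every nice clustering $\{S_1,\dots,S_k\}$. Some output set is a clean sample of a clustering $\{S_1^+,\dots,S_k^+\}$ that has $\alpha$-center proximity and satisfies $S_i\subseteq S_i^+$ for all $i$.*

A partition that respects $\{S_i^+\}$ also respects $\{S_i\}$. It therefore suffices to fix $R$ and capture all clusterings with $\alpha$-center proximity of which $R$ is a clean sample. We first find the partition induced on $R$, and then extend it to $X$. The centers need not lie in $R$.

**Lemma 7.** *Let $\mathcal C_S$ have $3$-center proximity, let $R$ be a clean sample of it, and let $T$ be a minimum spanning tree of $R$. Then each $A_i=R\cap S_i$ induces a subtree of $T$.*

*Proof.* Let $h$ minimize $p$ over $A_i$. Take $x\in A_i\setminus\{h\}$, and let $x'$ follow $x$ on the path from $x$ to $h$ in $T$. Minimality of $T$ gives $d(x,x')\le d(x,h)\le2p(x)$. By Lemma 4(b), $x'\in A_i$. By induction the whole path lies in $A_i$. ∎

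Hence exactly $k-1$ edges of $T$ join different clusters. We call them *cut* edges, and we call the others *inner* edges.

For points $h_1,\dots,h_k$ and reals $\sigma_1,\dots,\sigma_k$, let $\mathrm{Vor}(h,\sigma)$ be the additively weighted Voronoi partition of $X$. It assigns $x$ to the first index $i$ minimizing $d(x,h_i)-\sigma_i$.

**Lemma 8.** *Let $\mathcal C_S$ have $3$-center proximity. Choose any $h_j\in S_j$ for each $j$, and put $\tau_j=\frac13\min_{i\ne j}d(h_j,s_i)$. If $p(h_j)\le\sigma_j\le\tau_j$ for all $j$, then $\mathrm{Vor}(h,\sigma)$ respects $\mathcal C_S$.*

*Proof.* Let $x\in S_i$ and $j\ne i$. Then
$$d(x,h_j)\ge d(h_j,s_i)-p(x)\ge3\sigma_j-p(x),$$
$$d(x,h_j)\ge d(x,s_j)-p(h_j)>3p(x)-\sigma_j.$$
Averaging gives $d(x,h_j)-\sigma_j>p(x)$. On the other hand, $d(x,h_i)-\sigma_i\le p(x)+p(h_i)-\sigma_i\le p(x)$. ∎

## 4 Center Proximity

This section contains four groups of results.

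- *Positive results under sparse noise.* Section 4.1 gives the algorithm for $\alpha>3$ and the upper bound at $\alpha=3$, both for $\eta\ge1$.
- *Positive result under arbitrary noise.* Section 4.2 saves almost a factor $n$ over exhaustive search when $\alpha>1+\sqrt2$.
- *Lower bounds under sparse noise.* Section 4.3 gives the three lower bounds in the table, for every $\eta$.
- *Lower bound under weaker sparsity.* Section 4.4 shows that no fixed $\alpha$ gives short lists when $\eta<1$.

### 4.1 Positive results under sparse noise

Let $\alpha>3$ and $g=\lceil2/(\alpha-3)\rceil$, so that $\alpha-1\ge2(1+1/g)$. Trying all sets of $k-1$ edges of $T$ would take about $|R|^{k-1}$ steps. Alg. 2 instead recovers the cut edges from $k(g+2)$ bits of advice.

The algorithm examines long edges first. When it learns that an edge is inner, it grows the whole cluster of that edge. It needs advice only when a new point would noticeably increase the known diameter, and it needs none once that diameter has doubled. Ties are broken in a fixed order.

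> **Algorithm 2: Cutting a spanning tree with advice**
>
> **Input:** $T$, $g$ and a bit string.
> **Output:** A partition of $R$, unless the bits run out.
>
> 1. While $T$ has an unlabeled edge, take a longest one, $e$, and let $\ell$ be its length. Read a bit. If it is $1$, label $e$ cut. If it is $0$, label $e$ inner, let $K$ consist of its endpoints, and run step 2 before continuing.
> 2. While some unlabeled edge $f=\{x,y\}$ has $x\in K$ and $y\notin K$:
>    - If $\operatorname{diam}K\ge2\ell$ or $\operatorname{diam}(K\cup\{y\})\le(1+1/g)\operatorname{diam}K$, label $f$ inner.
>    - Otherwise read a bit. Label $f$ cut if it is $1$, and inner if it is $0$.
>    - If $f$ was labeled inner, add $y$ to $K$.
> 3. When all edges are labeled, delete the cut edges and output the components.

**Lemma 9.** *Let $\alpha>3$, and let $R$ be a clean sample of a $k$-clustering with $\alpha$-center proximity. For some string of length $k(g+2)$ with exactly $k-1$ ones, Alg. 2 outputs $\{R\cap S_1,\dots,R\cap S_k\}$.*

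> **Algorithm 3: A list for $(\alpha,\eta)$-center proximity with $\alpha>3$**
>
> **Input:** $(X,d)$, $k$, $t$ and $g$.
> **Output:** A list of partitions of $X$.
>
> 1. Run Alg. 1. For each nonempty sample $R$, compute a minimum spanning tree.
> 2. Run Alg. 2 on each tree, with every string of length $k(g+2)$ that has $k-1$ ones.
> 3. For each resulting partition into $k$ parts, choose a point $h_j$ in each part. Put $\delta_j=\min_{i\ne j}d(h_i,h_j)$.
> 4. Output $\mathrm{Vor}(h,\sigma)$ for all $\sigma$ with $\sigma_j\in\{q\delta_j/(16g):q=1,\dots,8g\}$.

**Theorem 10.** *Let $\alpha>3$ and $\eta\ge1$. Alg. 3 runs in time $(1000g^2)^k\,\mathrm{poly}(n,g)$ and outputs at most*
$$3\,(1000g^2)^k\,\frac nt\,\ln n$$
*partitions. With probability at least $1-1/n$, they capture all nice clusterings of $X$.*

*Proof.* By Theorem 6 and Lemma 9, it suffices to consider a clustering with $\alpha$-center proximity and points $h_j\in S_j$. We show that the grid in step 4 meets each interval $[p(h_j),\tau_j]$ of Lemma 8.

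Lemma 4(b) gives $p(h_j)<\delta_j/2$. It also gives $d(h_j,s_i)\ge d(h_j,h_i)-p(h_i)>\delta_j/2$ for $i\ne j$, so $\tau_j>\delta_j/6$. Center proximity gives $p(h_j)<3\tau_j/\alpha$. The length of the interval therefore exceeds
$$\tau_j\Big(1-\frac3\alpha\Big)>\frac{\delta_j}6\cdot\frac2{3g+2}\ge\frac{\delta_j}{15g}.$$
Hence the smallest grid point that is at least $p(h_j)$ lies in the interval.

Each sample contributes at most $\binom{k(g+2)}{k-1}(8g)^k\le(24e\,g^2)^k$ partitions, and $15\cdot24e<1000$. There are polynomially many linear programs, and each sample and each partition takes polynomial time. ∎

At $\alpha=3$, neither the number of advice bits nor the size of the grid stays bounded. A weaker structure survives. Given a little side information, each cut edge is determined by either of two centers. Once the cut edges are known, the same holds for each suitably chosen weight $\sigma_j$. An entropy inequality then halves the exponent of exhaustive search.

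**Theorem 11.** *For $\eta\ge1$,*
$$L_{3,\eta}(n,k,t)\le(k\log_2 n)^{O(k)}\,\frac nt\,n^{k/2}.$$

### 4.2 Positive result under arbitrary noise

**Theorem 12.** *For each $\alpha>1+\sqrt2$ there is a constant $C_\alpha$ with the following property. Every $n$-point instance has a list of at most $C_\alpha^k\,n^{k-1}\log_2 n$ partitions that captures all $k$-clusterings of subsets with $\alpha$-center proximity, whatever their noise and cluster sizes.*

### 4.3 Lower bounds under sparse noise

In the next two theorems, $m=\lfloor n/(5k^2)\rfloor\ge2$ and $t=4km$. The clusterings in their proofs have $k$ clusters of exactly $t$ points, and fewer than $t/2$ noise points in total.

**Theorem 13.** *Let $\alpha<3$, and suppose $m\ge16k^3\ln m$. For every $\eta$, $L_{\alpha,\eta}(n,k,t)\ge m^{k-1}$.*

**Theorem 14.** *For every $\eta$, $L_{3,\eta}(n,k,t)\ge m^{\lfloor k/2\rfloor}$.*

The factors $2^{\Theta(k)}$ and $n/t$ in Theorem 10 are necessary however large $\alpha$ is.

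**Theorem 15.** *Let $t\ge3$, $n\ge2kt$ and $q=\lfloor(k-2)/3\rfloor$. For every $\alpha$ and $\eta$,*
$$L_{\alpha,\eta}(n,k,t)\ge\binom{2q}q\Big\lfloor\frac n{2kt}\Big\rfloor=\Omega\Big(2^{k/2}\,\frac nt\Big).$$

### 4.4 Lower bound under weaker sparsity

**Theorem 16.** *Let $\eta<1$, $m=\lfloor n/2\rfloor$ and $b=\lfloor(m/(8k^2))^{1/(\alpha+1)}\rfloor$. If $b\ge2$, then*
$$L_{\alpha,\eta}(n,k,b+1)\ge\frac1{2k}\Big(\frac b{12}\Big)^{k-1}.$$

**Corollary 17.** *Fix $\alpha>1$ and $\eta>0$. There exist a function $f$ and a constant $c$ with $L_{\alpha,\eta}(n,k)\le f(k)n^c$ for all $n,k$ if and only if $\alpha>3$ and $\eta\ge1$.*

*Proof.* Theorem 10 gives sufficiency. In every other case, Theorem 13, 14 or 16 gives a lower bound whose exponent of $n$ is unbounded in $k$. ∎

## 5 Center Separation

A clustering has $\lambda$-center separation [5] if it is induced by centers whose pairwise distances exceed $\lambda\, r(\mathcal C_S)$. Adding the sparsity condition of Definition 1 gives $(\lambda,\eta)$-center separation.

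For a given radius $r$ and smallest cluster size $t$, it is shown in [10] that one partition suffices when $\lambda\ge4$ and $\eta\ge1$. For $\lambda<4$ and $\eta\le1$, the lower bound given there is $2^{k/2}$. The next theorem shows that the exponent of $n$ is exactly $k-1$ for $2\le\lambda<4$.

**Theorem 18.** *Fix $k\ge2$, $\lambda<4$ and any $\eta$. For all large $n$ there are an instance with at most $n$ points and a value of $t$ with the following property. Capturing all $k$-clusterings with $(\lambda,\eta)$-center separation, radius $1$ and smallest cluster size $t$ requires $\Omega((n/\log n)^{k-1})$ partitions.*

*Conversely, for $\lambda\ge2$ and any given radius, $n^{k-1}$ partitions always suffice.*

## Appendix A. Proofs of the positive results

**Proof of Theorem 6.** There are at most $n/(kt)$ values of $j$. Each yields at most $3k\cdot15^k\ln n$ samples, which gives the size bound.

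Take a nice clustering with centers $s_i$ and radius $r$, and define
$$S_i^+=\{x\in B(s_i,r):\ \alpha d(x,s_i)<d(x,s_l)\text{ for all }l\ne i\}.$$
These sets are disjoint, contain the sets $S_i$, and have $\alpha$-center proximity. They depend only on the centers and on $r$, so at most $n^{k+2}$ such enlarged clusterings arise. Fix one. Let $S^+$ be its union and $j=\lfloor|S^+|/(kt)\rfloor\ge1$.

Since $\eta\ge1$, the indicator of $S^+$ is feasible for the program at radius $r$. Hence $\mathrm{opt}(r)\le|S^+|<(j+1)kt$, so $\rho_j$ exists and $\rho_j\ge r$. The constraint for $B(s_i,\rho_j)$ gives
$$w_j(S_i^+)\ge|S_i^+|-t/2\ge t/2.$$
Summing the first inequality over $i$, we obtain
$$w_j(X\setminus S^+)\le(j+1)kt-|S^+|+kt/2\le3kt/2.$$

We have $1-y\ge4^{-y}$ for $0\le y\le1/2$. A sample drawn from $w_j$ therefore avoids $X\setminus S^+$ with probability at least $4^{-3k/4}$. Independently, it meets each $S_i^+$ with probability at least $1-e^{-1/4}>1/5$. So it is clean with probability at least $15^{-k}$.

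All the samples for this $j$ fail with probability at most $n^{-(k+3)}$. A union bound over the enlarged clusterings finishes the proof. ∎

**Proof of Lemma 9.** Whenever the algorithm reads a bit, supply the true status of the current edge.

We first show by induction that the labels assigned without advice are also correct. If all labels so far are correct, then $K\subseteq S_i$ for some $i$. Suppose the current edge $\{x,y\}$ has $y\notin S_i$. It was unlabeled when $e$ was chosen, so its length is at most $\ell$. Lemma 4(c) gives $\operatorname{diam}K<2\ell$. Now let $u,v\in K$ attain the diameter, with $p(u)\ge p(v)$. Lemma 4(b) gives
$$d(u,y)>2(1+1/g)\,p(u)\ge(1+1/g)\operatorname{diam}K.$$
Both tests fail, so the algorithm reads a bit. Thus all labels are correct, and exactly $k-1$ ones are read.

Next we count the zeros. When the first inner edge of a cluster is labeled, step 2 begins. By Lemma 7, it labels all inner edges of that cluster before it ends. So step 1 reads at most one zero per cluster.

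In step 2, a zero is read only when $\ell\le\operatorname{diam}K<2\ell$, and the diameter then grows by a factor exceeding $1+1/g$. Since $(1+1/g)^g\ge2$, this happens at most $g$ times per cluster.

At most $k-1+k(g+1)<k(g+2)$ bits are read in total. Pad the string with zeros. ∎

**Proof of Theorem 11.** We use Shearer's inequality [6], where $H$ denotes entropy in bits. If every coordinate of a discrete random vector $Z$ belongs to at least two of the index sets $G_1,\dots,G_k$, then $2H(Z)\le\sum_iH(Z_{G_i})$. By averaging, the same holds conditionally on another random variable.

Fix a sample $R$ and a minimum spanning tree $T$ of $R$. Let $\mathcal F$ be the family of $k$-clusterings, with numbered clusters and specified centers, that have $3$-center proximity and have $R$ as a clean sample. By Theorem 6, it suffices to capture $\mathcal F$ with $(k\log_2 n)^{O(k)}n^{k/2}$ partitions. Write $A_i=R\cap S_i$.

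*Step 1: at most $2kn$ pairs $(s_i,A_i)$ occur in $\mathcal F$.* Fix a center $s$. If $(s,A)$ occurs, Lemma 4(a) shows that $d(y,s)>\frac32d(x,s)$ for all $x\in A$ and $y\in R\setminus A$. So the sets that occur with $s$ form a chain $A^1\subsetneq\dots\subsetneq A^M$. Choose $y_u\in A^{u+1}\setminus A^u$ for $u<M$. Then $d(y_{u+1},s)>\frac32d(y_u,s)$.

Consider a clustering in which $(s,A^1)$ occurs. All the $y_u$ lie in its other $k-1$ clusters. If one of those has its center at distance $D$ from $s$, then by Lemma 4(a) the distances from $s$ to its points lie in $(3D/4,\,3D/2)$. Since $(3/2)^2>2$, it contains at most two of the $y_u$. Hence $M\le2k-1$.

*Step 2: choosing the weights.* Given a member of $\mathcal F$, let $h_j$ be the first point of $A_j$ in a fixed order of $X$. List the distinct numbers in $\{d(h_j,s),\,d(h_j,s)/3:s\in X\}$ as $v_1<v_2<\cdots$. There are at most $2n$ of them, and the list depends only on $h_j$.

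Choose $\pi(j)\ne j$ with $\tau_j=d(h_j,s_{\pi(j)})/3$. Then $p(h_j)=v_a$ and $\tau_j=v_b$ for some $a<b$. Let $\nu_j$ be the largest integer such that $[a,b]$ contains a multiple $c$ of $2^{\nu_j}$. This multiple is unique, since one of any two consecutive multiples is divisible by $2^{\nu_j+1}$. Put $\sigma_j=v_c$. By Lemma 8, $\mathrm{Vor}(h,\sigma)$ respects the clustering.

The index $c$ is obtained by rounding $a$ up to a multiple of $2^{\nu_j}$, and also by rounding $b$ down. Thus, given $h_j$ and $\nu_j$, the weight $\sigma_j$ is determined by $s_j$ alone, and also by $s_{\pi(j)}$ alone.

*Step 3: counting.* Contracting the sets $A_i$ in $T$ gives a tree $F$ on $\{1,\dots,k\}$. Call $(F,\pi,\nu)$ the *type* of the clustering. There are at most $k^{2k}(2+\log_2n)^k$ types. Fix one.

Let $E$ be the vector indexed by the edges $\{i,j\}$ of $F$, $i<j$, whose entry is the corresponding cut edge, oriented from $A_i$ to $A_j$. It determines all the sets $A_i$, and hence $h$. So $(E,\sigma)$ determines $\mathrm{Vor}(h,\sigma)$.

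Let $Y_i$ consist of the entries of $E$ incident to $i$. It is an ordering of the edges of $T$ that leave $A_i$. By Step 1, $(s_i,Y_i)$ takes at most $2kn\cdot k^{\deg_F(i)}$ values.

Suppose $(E,\sigma)$ takes $N$ values within the type. Choose one clustering for each value, and pick one of these $N$ clusterings uniformly at random. Every entry of $E$ appears in two of the $Y_i$, so
$$2H(E)\le\sum_iH(Y_i).$$
Put $G_i=\{j:j=i\text{ or }\pi(j)=i\}$. Every $j$ lies in two of these sets. Given $E$, Step 2 shows that $s_i$ determines $\sigma_{G_i}$. Therefore
$$2H(\sigma\mid E)\le\sum_iH(\sigma_{G_i}\mid E)\le\sum_iH(s_i\mid E)\le\sum_iH(s_i\mid Y_i).$$
Adding the two inequalities gives
$$2\log_2N\le\sum_iH(s_i,Y_i)\le\log_2\big((2kn)^kk^{2k}\big).$$
So $N\le(2k^3n)^{k/2}$. Summing over the types completes the proof. ∎

**Proof of Theorem 12.** Put $\theta=\alpha(\alpha-1)/(\alpha+1)>1$ and $D_i=\min_{j\ne i}d(s_i,s_j)$. Let $\rho_i$ be the integer power of $\theta$ in the interval $[D_i/(\alpha-1),\,\theta D_i/(\alpha-1))$. Lemma 4(a) gives $S\cap B(s_i,\rho_i)=S_i$.

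Assign each point of $X$ to the first ball $B(s_i,\rho_i)$, $i<k$, that contains it, and put the remaining points in a last part. This partition respects $\mathcal C_S$. It remains to count the choices for these $k-1$ balls. We charge a pair of centers to its smaller side, as in semi-separated pair decompositions [11].

Number the centers so that $s_1,s_k$ is a closest pair, at distance $D=D_1$, and $|B(s_1,D/3)|\le|B(s_k,D/3)|$. Then
$$|B(s_1,2D)|\ge2\,|B(s_1,D/3)|.$$
If two values of $\lfloor\log_2D\rfloor$ differ by at least $4$, their intervals $[D/3,2D]$ are disjoint. The size of a ball can double at most $\log_2n$ times. So for fixed $s_1$ there are at most $4\log_2n$ values of $\lfloor\log_2D\rfloor$, and $O_\alpha(\log n)$ values of $\rho_1$.

For $1<i<k$, let $D_i'$ be the distance from $s_i$ to the nearest other center among $s_1,\dots,s_{k-1}$. Since $d(s_i,s_1)\le d(s_i,s_k)+D\le2d(s_i,s_k)$, we have $D_i'/2\le D_i\le D_i'$. Given $s_1,\dots,s_{k-1}$, there are thus $O_\alpha(1)$ values of $\rho_i$. ∎

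## Appendix B. Proofs of the lower bounds

In all the constructions, each center belongs to its own cluster. A graph is given its shortest-path metric, truncated at $5$ unless stated otherwise.

Theorems 13, 14 and 18 share a layout. Let $m=\lfloor n/(5k^2)\rfloor$ and $t=4km$. The instance consists of $k$ disjoint *cores* of $t$ points each, and at most $3km/2<t/2$ *extra* points, which include the centers. It has at most $5k^2m\le n$ points.

We describe clusterings whose $i$-th cluster contains the $i$-th core. We then *trim* each cluster to exactly $t$ points by declaring some of its core points to be noise.

**Lemma 19.** *A trimmed clustering satisfies the sparsity condition for every $\eta$. If two trimmed clusterings put the same extra point in clusters with different indices, no partition respects both.*

*Proof.* The total noise is $|X|-kt<t/2$. Each cluster keeps more than half of its core, so the $i$-th clusters of the two clusterings share a point $h$. If $x\in S_i\cap S_j'$ with $j\ne i$, the first clustering joins $x$ and $h$, and the second separates them. ∎

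**Proof of Theorem 13.** For $1\le i\le k$ and $a\in\mathbb Z_m$, create a center $c(i,a)$ adjacent to all of core $i$. Add a set $U$ of $m$ further points. Join each point of $U$ to each center independently with probability $1/k$, as in random constructions of cover-free families (see [9]). All edges have length $1$. There are $(k+1)m\le3km/2$ extra points.

Consider the $m^{k-1}$ tuples $a\in\mathbb Z_m^k$ whose coordinates sum to zero. For such a tuple, cluster $i$ consists of $c(i,a_i)$, core $i$, and the points of $U$ that are adjacent to $c(i,a_i)$ and to no other chosen center.

The graph is bipartite. So each clustered point other than a center is at distance $1$ from its own center, and at distance at least $3$ from the other chosen centers. After trimming, the clustering is nice for every $\alpha<3$.

Two distinct tuples $a,a'$ differ in at least two coordinates $i\ne j$. Suppose $x\in U$ is adjacent to $c(i,a_i)$ and $c(j,a'_j)$, and to no other center of either tuple. Then $x\in S_i\cap S_j'$. For each $x$ this has probability at least
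$$k^{-2}(1-1/k)^{2k-2}>1/(8k^2).$$
The probability that some pair of tuples has no such $x$ is at most $m^{2k-2}e^{-m/(8k^2)}<1$. Fix a graph in which every pair has one. By Lemma 19, each tuple needs its own partition. ∎

**Proof of Theorem 14.** We first build a gadget for two clusters. Place a core at position $0$, a core at position $2m$, and one extra point at each of the positions $2,4,\dots,2m-2$. Positions are only labels.

For each odd $v\in\{1,3,\dots,2m-1\}$, create two centers. The center $a_v$ is adjacent to all points at positions $u<v$, and $b_v$ is adjacent to all points at positions $u>v$. Each such edge has length
$$1+2^{|u-v|-2m}\le3/2.$$
The gadget has fewer than $3m$ extra points. Choice $v$ defines two clusters: $a_v$ with its neighbors, and $b_v$ with its neighbors.

We verify $3$-center proximity. By symmetry, consider a point $x$ at position $u<v$. Put $\gamma=2^{|u-v|-2m}$, so that $d(x,a_v)\le1+\gamma$. Every path from $x$ to $b_v$ has an odd number of edges, and at least three. A path with five or more edges has length at least $5>3(1+\gamma)$.

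A path with three edges has the form $x,c,x',b_v$, where $x'$ has position $u'>v$. There are two cases.

- If $c=a_{v'}$, then $v'>u'$, and so $|u-v'|\ge|u-v|+2$.
- If $c=b_{v'}$, then $v'<u$, and so $|u'-v'|\ge|u-v|+2$.

In both cases one edge has length at least $1+4\gamma$. The path therefore has length at least $3+4\gamma>3(1+\gamma)$. Truncation at $5$ preserves the strict inequality $d(x,b_v)>3d(x,a_v)$.

Take $\lfloor k/2\rfloor$ disjoint gadgets. If $k$ is odd, add a star consisting of one center joined to a core by unit edges. Points in different components are at distance $5$, and there are at most $3km/2$ extra points. Choosing $v$ separately in each gadget and trimming gives $m^{\lfloor k/2\rfloor}$ nice clusterings.

Any two of them make different choices $v<v'$ in some gadget. They put the extra point at position $v+1$ in clusters with different indices, so Lemma 19 applies. ∎

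**Proof of Theorem 15.** Write $k=1+3q+q'$ with $q'\in\{1,2,3\}$. Put $J=\lfloor n/(2kt)\rfloor$ and choose $\Lambda>\max\{\alpha,2\eta\}$. A *block* is a set of $t$ points. Level $0$ is one block. Each level $j=1,\dots,J$ has $2q$ pairs of blocks and $q'$ single blocks. There are at most $2ktJ\le n$ points.

Two distinct points of level $j$ are at distance $\Lambda^{3j}$ if they share a block, $\Lambda^{3j+1}$ if they lie in the two blocks of a pair, and $\Lambda^{3j+2}$ otherwise. Points of levels $i<j$ are at distance $\Lambda^{3j+2}$. This is an ultrametric.

Choose a level $j\ge1$ and $q$ of its pairs. Form $k$ clusters as follows:

- all lower levels together form one cluster;
- each single block of level $j$ is a cluster;
- each chosen pair gives two clusters, and each other pair of level $j$ gives one.

The diameter of each cluster is at most $1/\Lambda$ times its distance to the rest of $X$. So any centers inside the clusters give $\alpha$-center proximity. The smallest cluster has $t$ points, and the radius is at most $\Lambda^{3j+1}$.

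The noise consists of the higher levels, whose points are at mutual distance at least $\Lambda^{3j+3}$. Each ball in the sparsity condition thus contains at most $1<t/2$ noise points, and the clustering is nice.

Different choices at the same level give different partitions of the same set. A choice at a higher level joins points that a choice at a lower level separates. So no partition respects two of these $\binom{2q}qJ$ clusterings. The asymptotic form follows from $\binom{2q}q\ge4^q/(2q+1)$ and $q\ge(k-4)/3$. ∎

The last two proofs use random subsets $Q_1,\dots,Q_m$ of a set $U$. Say that a partition of $U$ *splits* a tuple $a\in\{1,\dots,m\}^k$ if $Q_{a_1},\dots,Q_{a_k}$ are contained in $k$ distinct parts.

**Lemma 20.** *Let $Q_1,\dots,Q_m$ be independent uniform $b$-element subsets of $U$. Let $z$ be a positive integer with $2^{|U|}\binom mz2^{-bz}\le1/4$. With probability at least $3/4$, every list of partitions of $U$ that together split at least $m^k/2$ tuples has size at least $\frac1{2k}\big(\frac m{3z}\big)^{k-1}$.*

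*Proof.* By a union bound, with probability at least $3/4$ no subset of size at most $|U|/2$ contains $Q_a$ for $z$ different indices $a$. Assume this, and take any partition of $U$.

Set aside its part of size greater than $|U|/2$, if there is one. Among the others, repeatedly merge the two smallest until at most three groups remain. Each group has size at most $|U|/2$, so fewer than $3z$ indices $a$ have $Q_a$ inside a group.

In a split tuple, at least $k-1$ coordinates are such indices. One partition therefore splits at most $km(3z)^{k-1}$ tuples. ∎

**Proof of Theorem 16.** Use Lemma 20 with $|U|=m$ and $z=\lceil3m/b\rceil\le4m/b$. Its hypothesis holds because $2^m\cdot2^m\cdot2^{-3m}\le1/4$. Let $X$ consist of $U$ and centers $c_1,\dots,c_m$, with unit edges from $c_a$ to $Q_a$. Truncate the metric at $\alpha+2$.

Call a tuple *good* if its centers are at pairwise distances greater than $\alpha+1$. The expected number of paths of length $2j$ between two distinct centers is at most $m^{2j-1}(b/m)^{2j}=b^{2j}/m$. So two centers with independent uniform indices are within distance $\alpha+1$ with probability at most
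$$\sum_{0\le2j\le\alpha+1}\frac{b^{2j}}m\le\frac{2b^{\alpha+1}}m\le\frac1{4k^2}.$$
The expected fraction of tuples that are not good is at most $1/8$. By Markov's inequality, we can fix the sets so that at least half of the tuples are good and the conclusion of Lemma 20 holds.

A good tuple gives disjoint clusters $\{c_{a_i}\}\cup Q_{a_i}$ of size $t=b+1\ge3$ and radius $1$. They have $\alpha$-center proximity. Every ball of radius at most $\eta<1$ is a single point, so the clustering is nice. A partition that respects it splits the tuple. Lemma 20 now gives the bound. ∎

**Proof of Theorem 18.** Use the layout with cores. Put $b=2\lceil\log_2m\rceil$, $|U|=4k^2b^2$ and $z=9k^2b$. For large $n$ we have $|U|\le m$. Lemma 20 applies, since
$$2^{|U|}m^z2^{-bz}\le2^{|U|-bz/2}=2^{-k^2b^2/2}\le1/4.$$

Call a tuple *good* if its sets are pairwise disjoint. The expected fraction of other tuples is at most $\binom k2\big(1/m+b^2/|U|\big)\le1/4$. We can therefore fix the sets so that at least half of the tuples are good and the conclusion of Lemma 20 holds.

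For each $i$ and $a$, create a center $c(i,a)$ with unit edges to core $i$ and to $Q_a$. There are at most $(k+1)m$ extra points. For a good tuple, let cluster $i$ be $c(i,a_i)$ together with its neighbors, and trim it.

The chosen centers have no common neighbors, so their pairwise distances are at least $4>\lambda$. The radius is $1$, and the noise is sparse by Lemma 19. A partition that respects this clustering splits the tuple. The list size is therefore at least
$$\frac1{2k}\Big(\frac m{27k^2b}\Big)^{k-1}=\Omega\big((n/\log n)^{k-1}\big).$$

For the converse, if $\lambda\ge2$ and the radius is $r$, then $S_i=S\cap B(s_i,r)$. As in the proof of Theorem 12, $k-1$ of these balls determine a partition that respects the clustering. ∎
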